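# Sharp Stationarity Rates for Oblivious Common-Reward Bandits: Square-Root Team Scaling, Washboard Lower Bounds, and the Role of Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lai, and Wang (2026) proved that $N$ oblivious gradient-bandit players with a shared reward and $d$ arms in total reach an average squared gradient norm of $O(\sqrt{dN/T})$ in $T$ rounds. We study how far this guarantee can be improved, and obtain three results. First, the rate $O(T^{-1/2}+(N/T^2)^{1/3})$ holds for every reward table, every number of arms, and every initialization. A fixed accuracy therefore takes $O(\sqrt N)$ rounds, although the variance of the update can grow linearly in $N$. Second, periodic reward tables give a matching lower bound. For every $N$, $T$, and stepsize $\eta\le T^{-1/2}$, the worst case is $\Theta(\min\{1,(\eta T)^{-1}+\eta^2N\})$. When $N\ge\sqrt T$, larger stepsizes up to one gain at most a polylogarithmic factor. Third, this obstruction requires a biased initialization. From zero preferences and with binary rewards, a stepsize that does not depend on the team gives the rate $O(T^{-1/3})$ uniformly over all numbers of players and arms.

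## 1 Introduction

The gradient bandit adjusts a softmax policy using one sampled arm and one reward per round (Williams 1992). Its convergence and regret for a single player have been studied in detail (Mei et al. 2023; Lattimore 2026; Jia and Ouyang 2026). When many learners share one reward, each also receives credit for the random choices of the others. Learning is then commonly expected to slow down at least linearly in the size of the team.

Li, Lai, and Wang (2026) formalize this situation as the *oblivious common-reward multi-player multi-armed bandit* (OC-MPMAB). They show that global optimality can fail, so their guarantee for arbitrary tables concerns stationarity. By their Theorem 1, whose proof allows any initialization, $O(dN\varepsilon^{-4})$ rounds make the average squared gradient norm at most $\varepsilon^2$. This count is at least quadratic in $N$. A better smoothness constant reduces it to $O(N\varepsilon^{-4})$, and the remaining factor $N$ comes from the variance of the update.

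Variance, however, overstates the cost of a large team. The objective is multilinear in the policies, so independent centered perturbations of those policies do not change its expectation. What matters is a second-order bias that the softmax map creates from the noise. Our results quantify this bias.

- We show that $O(\varepsilon^{-4}+\sqrt N\,\varepsilon^{-3})$ rounds suffice on every instance. For binary rewards, the first term can be dropped.
- We construct tables on which the bias carries the team across many local maxima. They give matching lower bounds at every stepsize $\eta\le T^{-1/2}$, a range that contains the stepsize chosen by Li, Lai, and Wang. For $N\ge\sqrt T$, the tuned rate is optimal among all $\eta\le1$ up to logarithms.
- We show that the bias largely cancels under zero initialization. The resulting bound is independent of $N$ for finitely valued rewards and depends on $N$ only logarithmically in general.

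**Notation.** The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences, and $O(\cdot)$ and $\Theta(\cdot)$ hide only such constants. We write $\mathbb E_t$ for expectation given the history before round $t$, and $\Delta X=X_{t+1}-X_t$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

## 2 OC-MPMAB Model

### 2.1 System Model

Player $i\in[N]$ has $K_i\ge2$ arms, and $d=\sum_iK_i$. In round $t$, the joint action $\mathbf a_t=(A_{1,t},\dots,A_{N,t})$ produces a common reward $R_t\in[0,1]$. Its distribution depends only on $\mathbf a_t$ and has mean $r(\mathbf a_t)$. We call the rewards *binary* if they all lie in $\{0,\rho\}$ for one fixed $\rho\in(0,1]$.

### 2.2 Gradient Bandit Update and Stationarity Measure

The players sample independently from $\pi_{i,t}=\operatorname{softmax}(H_{i,t})$ and update
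$$H_{i,t+1}=H_{i,t}+\gamma_tR_tS_{i,t},\qquad S_{i,t}=\mathbf e_{A_{i,t}}-\pi_{i,t},$$
with deterministic stepsizes $\gamma_t\ge0$. Let $\mathbf H$ and $S$ concatenate these vectors. Let $\pi_{\mathbf H}$ be the product policy and $J(\mathbf H)=\mathbb E_{\mathbf a\sim\pi_{\mathbf H}}r(\mathbf a)$.

The blocks $S_i$ are independent and centered, with $\|S_i\|^2\le2$ and covariance $\Sigma_i\preceq I$. Differentiation gives
$$\langle v,\nabla J\rangle=\mathbb E[r\langle v,S\rangle],\qquad v^\top\nabla^2J\,v=\operatorname{Cov}\big(r,\langle v,S\rangle^2\big).\tag{1}$$
Hence $\mathbb E_t[R_tS_t]=\nabla J(\mathbf H_t)$, $\|\nabla J\|\le1$, and $\|\nabla^2J\|\le1$.

For a constant stepsize $\gamma_t=\eta>0$, we study
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\mathbf H_t)\|^2 .$$
Let $\mathcal E^\star(N,T,\eta)$ be its supremum over all $N$-player instances and all initial preferences.

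## 3 The Product Update Operator

We treat one round as a linear operator acting on the reward table, and allow its step length to be complex. For a single policy $\pi$ and $\theta\in\mathbb C$, define
$$k_\theta(x,y)=\frac{e^{\theta(\mathbf 1\{x=y\}-\pi(y))}}{\sum_z\pi(z)e^{\theta(\mathbf 1\{x=z\}-\pi(z))}},\qquad \bar k_\theta(y)=\sum_x\pi(x)k_\theta(x,y),$$
and $(\mathcal U_\theta f)(x)=\sum_y\pi(y)k_\theta(x,y)f(y)$. For real $\theta$, this is the mean of $f$ after a step of length $\theta$ on the sampled arm $x$. With one such operator per player,
$$F_\theta(\mathbf a):=J(\mathbf H+\theta S(\mathbf a))=(\mathcal U_{1,\theta}\otimes\cdots\otimes\mathcal U_{N,\theta}\,r)(\mathbf a).\tag{2}$$

**Lemma 1.** *The kernel $k_\theta$ is analytic for $|\theta|\le1/4$. Let $|\theta|\le c$, and let $f$ take values in a complex Hilbert space, with mean $\mu$ and variance $\nu^2$ under $\pi$. Then:*

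1. *$|\bar k_\theta(y)-\bar k_\theta(z)|\le C|\theta|^2|\pi(y)-\pi(z)|$.*
2. *$\mathcal U_\theta f=\mu+\mathsf d+\mathsf n$, where $\mathsf d=\sum_y\pi(y)(\bar k_\theta(y)-1)f(y)$ and $\mathsf n$ has mean zero. Moreover, $|\mathsf d|\le C|\theta|^2\nu$ and $\|\mathsf n\|_\pi\le C|\theta|\nu$.*
3. *$\|\mathcal U_\theta f\|_\pi\le(1+C|\theta|^4)\|f\|_\pi$.*

*Proof.* For $u\in[0,1]$, put $Z(u)=\sum_z\pi(z)e^{-\theta\pi(z)}+(e^\theta-1)ue^{-\theta u}$. The denominator of $k_\theta(x,y)$ is $Z(\pi(x))$, and $|Z(u)-1|<2/3$ for $|\theta|\le1/4$. Thus $k_\theta$ is analytic and bounded, and $|k_\theta-1|\le C|\theta|$.

We have $\bar k_\theta(y)=\beta_\theta(\pi(y))$, where
$$\beta_\theta(u)=e^{-\theta u}\Big[\sum_x\frac{\pi(x)}{Z(\pi(x))}+\frac{(e^\theta-1)u}{Z(u)}\Big].$$
Since $Z(u)=1+\theta(u-\|\pi\|^2)+O(|\theta|^2)$, we get $\beta_\theta(u)=1+O(|\theta|^2)$ for every $u$. The bounded analytic function $\theta\mapsto\partial_u\beta_\theta(u)$ therefore vanishes to second order at zero. The Schwarz lemma gives part 1.

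Because $\bar k_\theta$ has mean one, part 1 implies $|\bar k_\theta-1|\le C|\theta|^2$. The kernels $\bar k_\theta-1$ and $k_\theta-\bar k_\theta$ annihilate constants, so the Cauchy–Schwarz inequality gives part 2.

Finally, $2|\mu||\mathsf d|\le C|\theta|^4|\mu|^2+\nu^2/2$. For small $|\theta|$, it follows that
$$\|\mathcal U_\theta f\|_\pi^2=|\mu+\mathsf d|^2+\|\mathsf n\|_\pi^2\le(1+C|\theta|^4)|\mu|^2+\nu^2 .\qquad\square$$

We call $\mathsf d$ the *bias* of the update. The fourth power in part 3 keeps (2) bounded in $L^2$ for complex steps as large as $N^{-1/4}$.

## 4 Improved Finite-Time Stationarity

**Theorem 1 (Square-root team scaling).** *For every instance, initialization, and stepsize schedule,*
$$\sum_{t=1}^T\gamma_t\,\mathbb E\|\nabla J(\mathbf H_t)\|^2\le2\big(\max r-J(\mathbf H_1)\big)+2\sum_{t=1}^T\gamma_t^2+CN\sum_{t=1}^T\gamma_t^3 .$$
*For binary rewards, the middle term can be omitted. In particular, $\eta=\min\{T^{-1/2},(NT)^{-1/3}\}$ gives*
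$$\mathcal E_T\le C\big(T^{-1/2}+(N/T^2)^{1/3}\big),$$
*and for binary rewards $\eta=(NT)^{-1/3}$ gives $\mathcal E_T\le C(N/T^2)^{1/3}$.*

*Proof sketch.* Expand (2) in powers of $\theta$. In the quadratic term, the interactions between distinct players are orthogonal and contribute $O(1)$, while the diagonal blocks contribute $O(\sqrt N\|\nabla J\|)$. Lemma 1 and Cauchy's estimate control all higher terms. Appendix A.1 contains the full proof.

## 5 Matching Lower Bounds

### 5.1 Why Large Teams Resist Stationarity

Give every player the arms $\{0,1\}$. For $n\le N$, $0<\alpha\le1/4$, and $0<\omega\le1/2$, the *washboard instance* has Bernoulli rewards with mean
$$r(\mathbf a)=\frac12+\alpha\sin\Big(\omega\sum_{i=1}^nA_i\Big).\tag{3}$$
Players $i>n$ affect neither the reward nor the gradient, and sums over players below run over $i\le n$. Write
$$x_i=H_i(1)-H_i(0),\qquad p_i=\pi_i(1),\qquad w_i=p_i(1-p_i),$$
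$$P=\sum_ip_i,\qquad V=\sum_iw_i,\qquad W=\sum_iw_i^2 .$$
The update is $\Delta x_i=hR_t(A_{i,t}-p_i)$ with $h=2\eta$.

Noise in $x_i$ moves $p_i$ toward $1/2$ on average. If all players start on the same side of $1/2$, these displacements add up and drive $\omega P$ through many periods of the sine. The ratio $\lambda=\alpha\omega/h$ measures how strongly the reward can oppose this motion. The next lemma converts displacement into gradient norm.

**Lemma 2 (Displacement bound).** *Suppose $h\le1$, $\lambda\le1$, and $h^2\le\omega$. For every initialization and every integer $\tau\ge0$,*
$$|\mathbb EP_{\tau+1}-P_1|\le\frac C{\lambda^2}\sum_{t=1}^\tau\mathbb E\|\nabla J(\mathbf H_t)\|^2+C\,\mathcal R_\tau,$$
*where*
$$\mathcal R_\tau=\frac1\omega+\omega^2n+h^2\sum_{t=1}^\tau\mathbb E\big[W_t(\omega+\omega^2V_t)\big].$$

The proof is in Appendix A.2.

### 5.2 The Worst-Case Rate

**Theorem 2 (Washboard lower bounds).** *Let $N,T\ge1$.*

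*(a) If $\eta\le T^{-1/2}$, then*
$$\mathcal E^\star(N,T,\eta)=\Theta\Big(\min\Big\{1,\ \frac1{\eta T}+\eta^2N\Big\}\Big).$$

*(b) If $T^{-1/2}<\eta\le1$, then*
$$\mathcal E^\star(N,T,\eta)\ge\frac c{\eta T}+\frac{c\min\{1,N/T\}}{(\log T)^{28}} .$$

*Both lower bounds hold with two arms per player and binary rewards.*

*Proof sketch.* In (a), all players start with the same moderate bias. In (b), they start with nearly deterministic policies, and noise carries a fraction of them to the opposite arm. These crossings are spread out in time, which keeps $V_t$ small enough for Lemma 2. Appendices A.3 and A.4 contain the full proofs.

We have not optimized the logarithmic exponent. A cap on $\eta$ is natural, since very large steps can make the gradient small simply by freezing the policies.

**Corollary 1 (Optimal tuning).** *For all $N$ and $T$,*
$$\inf_{\eta\le T^{-1/2}}\mathcal E^\star(N,T,\eta)=\Theta\big(\min\{1,\ T^{-1/2}+(N/T^2)^{1/3}\}\big).$$
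*If $N\ge\sqrt T$, the infimum over all $\eta\le1$ has the same order up to a polylogarithmic factor in $T$.*

*Proof.* Minimize the expression in (a). For the second claim, use (b) and the inequality $N/T\ge(N/T^2)^{1/3}$, valid for $N\ge\sqrt T$. $\square$

Thus, for $\varepsilon\le c$ and stepsizes $\eta\le T^{-1/2}$, reaching $\mathcal E_T\le\varepsilon^2$ takes $\Theta(\varepsilon^{-4}+\sqrt N\varepsilon^{-3})$ rounds in the worst case. Moreover, no choice of $\eta\le1$ gives a polynomial rate in $T$ uniformly over team sizes and initializations.

## 6 Team-Size-Free Stationarity from Zero Preferences

The washboard lower bounds use a common initial bias. We now show that some bias is necessary. For a fixed sequence $\mathbf b\in[0,1]^{t-1}$, let $\mathbb E_{\mathbf b}$ refer to the process that receives reward $b_s$ in round $s$, whatever the actions are.

**Lemma 3 (Cancellation of the bias).** *Let $\mathbf H_1=0$, $\sigma=\eta\sqrt T\le1$, and $t\le T$, and define $F_\theta$ at $\mathbf H=\mathbf H_t$. For every $\mathbf b$, every integer $m\ge1$, and every complex $\theta$ with $|\theta|^2\le c/(1+\sigma\sqrt m)$,*
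$$\mathbb E_{\mathbf b}\|F_\theta\|_{\pi_{\mathbf H_t}}^{2m}\le1 .$$

**Theorem 3 (Zero initialization).** *Let $\mathbf H_1=0$ and $\eta\le T^{-1/2}$. If all rewards lie in a set of at most $q$ values, where $q\ge3$, then*
$$\mathcal E_T\le C\Big(\frac1{\eta T}+\eta^2T\sqrt{\log q}\Big).$$
*For arbitrary rewards, the same bound holds with $q=3NT$. Tuning $\eta$ gives $\mathcal E_T\le C(\log q)^{1/6}T^{-1/3}$.*

*Proof sketch.* With prescribed rewards, the players are independent and their biases have symmetric signs. This yields Lemma 3. There are at most $q^T$ reward sequences, so a moment of order $T\log q$ transfers the estimate to the actual process. Appendices A.5 and A.6 contain the full proofs.

For binary rewards, $\eta=T^{-2/3}$ gives $\mathcal E_T\le CT^{-1/3}$. Neither the st/epsize nor the bound involves the team, which suits players who do not know how many others exist. The stepsize tuned by Li, Lai, and Wang depends on both $N$ and $d$.

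## 7 Related Work

**Gradient bandits.** The closest work is Li, Lai, and Wang (2026), from which we take the model, the unbiasedness identity, and the stationarity measure. Mei et al. (2023), Lattimore (2026), and Jia and Ouyang (2026) prove gap-dependent global guarantees for one player. Our bound on a diagonal Hessian block is the non-uniform smoothness inequality used by Mei et al.

**Stochastic nonconvex optimization.** Combining (1) with the analysis of Ghadimi and Lan (2013) gives the rate $O(\sqrt{N/T})$. Drori and Shamir (2020) and Arjevani et al. (2023) show that this type of bound is optimal for general stochastic gradient oracles. Theorem 1 shows that it is not optimal for product softmax policies. Malladi et al. (2023) obtain dimension-free zeroth-order rates by assuming a Hessian of low effective rank, whereas we make no assumption on the table.

**Learning from a shared reward.** Werfel, Xie, and Seung (2005) find a slowdown proportional to the number of perturbed variables in linear networks. Bagnell and Ng (2005) prove a nearly linear lower bound in the number of agents for finding a near-optimal policy. Our sublinear bounds concern stationarity and are consistent with these results.

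**Proof techniques.** The proof of Lemma 3 follows the two-point inequality and tensorization method of hypercontractivity (Bonami 1970; Beckner 1975). Counting reward sequences is the description-length argument of adaptive data analysis (Dwork et al. 2015). Table (3) is modeled on the tilted washboard potential (Risken 1989), with the tilt supplied here by the algorithm's own noise.

## 8 Conclusion

For stepsizes at most $T^{-1/2}$ and arbitrary initialization, we determined the worst-case stationarity rate of OC-MPMAB up to absolute constants. Its dependence on the team comes from a softmax bias, which a periodic table can exploit and which zero initialization largely cancels.

Two gaps remain. When $N<\sqrt T$ and larger stepsizes are allowed, our upper and lower bounds do not match. From zero preferences, with binary rewards and $\eta\le T^{-1/2}$, Theorem 3 and (6) below place the best exponent that is uniform in $N$ only between $1/3$ and $1/2$. All our lower bounds concern constant stepsizes and the time-averaged gradient norm.

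## References

- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Bagnell, J. A.; and Ng, A. 2005. On local rewards and scaling distributed reinforcement learning. *NeurIPS*.
- Beckner, W. 1975. Inequalities in Fourier analysis. *Annals of Mathematics*.
- Bonami, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*.
- Drori, Y.; and Shamir, O. 2020. The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; and Roth, A. 2015. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Ghadimi, S.; and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.
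- Jia, Y.; and Ouyang, D. 2026. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593.
- Lattimore, T. 2026. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- Li, M.; Lai, W.; and Wang, H. 2026. Characterizing oblivious common-reward multi-player bandits: Universal stationarity, coordination traps, and certified global rates. arXiv:2610.29673.
- Malladi, S.; et al. 2023. Fine-tuning language models with just forward passes. *NeurIPS*.
- Mei, J.; Zhong, Z.; Dai, B.; Agarwal, A.; Szepesvári, C.; and Schuurmans, D. 2023. Stochastic gradient succeeds for bandits. *ICML*.
- Risken, H. 1989. *The Fokker–Planck Equation*. Springer.
- Werfel, J.; Xie, X.; and Seung, H. S. 2005. Learning curves for stochastic gradient descent in linear feedforward networks. *Neural Computation*.
- Williams, R. J. 1992. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.

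## A Omitted Proofs

### A.1 Proof of Theorem 1

Condition on the history before round $t$, and write $\gamma=\gamma_t$ and $\pi=\pi_{\mathbf H_t}$. Operator norms multiply under Hilbert-space tensor products. By Lemma 1,
$$\|F_\theta\|_\pi\le(1+C|\theta|^4)^N\le C\qquad\text{for }|\theta|\le\theta_0:=cN^{-1/4}.$$
Write $F_\theta=\sum_{j\ge0}\theta^jf_j$. Cauchy's integral formula gives $\|f_j\|_\pi\le C\theta_0^{-j}$.

Suppose first that $\gamma\le\theta_0/2$. Since $J(\mathbf H_{t+1})=F_{\gamma R_t}(\mathbf a_t)$ and $f_1=\langle\nabla J,S\rangle$,
$$\mathbb E_t\Delta J=\gamma\|\nabla J\|^2+\sum_{j\ge2}\gamma^j\,\mathbb E_t[R_t^jf_j(\mathbf a_t)].\tag{4}$$
The terms with $j\ge3$ sum to $O(\gamma^3N^{3/4})$. We split $f_2=\frac12S^\top\nabla^2J\,S$ into two parts.

*Off-diagonal part.* By (1), this is $f_{\rm off}=\sum_{i<j}S_i^\top B_{ij}S_j$, where $B_{ij}=\mathbb E[rS_iS_j^\top]$. Its summands are orthogonal, and $\Sigma_i\preceq I$. Therefore
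$$\|f_{\rm off}\|_\pi^2\le\sum_{i<j}\|B_{ij}\|_F^2=\mathbb E[rf_{\rm off}]\le\|f_{\rm off}\|_\pi .$$
Hence $\mathbb E_t[R_t^2f_{\rm off}]\ge-1$. For binary rewards, this expectation equals $\rho\,\mathbb E[rf_{\rm off}]\ge0$.

*Diagonal part.* Let $G_i=\nabla_{H_i}J$ and $\bar v=\sum_y\pi_i(y)v(y)$. By (1),
$$v^\top\nabla^2_{ii}J\,v=\sum_yG_i(y)(v(y)-\bar v)^2 .$$
Since $\sum_yG_i(y)=0$ and $|\bar v|\le\|v\|$, the absolute value is at most $3\|G_i\|\|v\|^2$. Thus
$$|f_2-f_{\rm off}|\le3\sum_i\|G_i\|\le3\sqrt N\|\nabla J\|.$$

Using $3\gamma^2\sqrt N\|\nabla J\|\le\frac\gamma2\|\nabla J\|^2+\frac92N\gamma^3$ in (4), we obtain
$$\mathbb E_t\Delta J\ge\frac\gamma2\|\nabla J\|^2-\gamma^2-CN\gamma^3,$$
without the term $\gamma^2$ for binary rewards.

If $\gamma>\theta_0/2$, both $N\gamma^2$ and $N\gamma^3$ exceed an absolute constant. The same inequalities then follow from $|\Delta J|\le1$ and $\|\nabla J\|\le1$, after increasing $C$. Summing over $t$ proves the theorem. $\square$

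### A.2 Proof of Lemma 2

*One-step moments.* Let $\delta_i=\partial J/\partial p_i$. Then $|\delta_i|\le\alpha\omega=\lambda h$, $J\in[1/4,3/4]$, and $\|\nabla J\|^2=2\sum_iw_i^2\delta_i^2$. Since $R_t^2=R_t$,
$$\mathbb E_t\Delta x_i=hw_i\delta_i,\qquad\mathbb E_t(\Delta x_i)^2=h^2w_i\big(J+(1-2p_i)\delta_i\big),\qquad\mathbb E_t|\Delta x_i|^3\le h^3w_i .$$
For $i\ne j$, we also have
$$\mathbb E_t[\Delta x_i\Delta x_j]=h^2w_iw_j\,\partial_{p_i}\partial_{p_j}J=O(h^3w_iw_j).$$
For later use, Taylor's formula gives, for every smooth $g$,
$$\mathbb E_t\Delta g(x_i)=h^2w_i\Big[\frac J2g''(x_i)+O\Big(\lambda|g'(x_i)|+h\sup_{|u-x_i|\le1}(|g''(u)|+|g'''(u)|)\Big)\Big].\tag{5}$$
We regard $p$ and $w$ as functions of $x$, and note that $w(u)\le e\,w(x)$ for $|u-x|\le1$.

*The phase.* Put
$$z(p)=1-p+pe^{\mathrm i\omega},\qquad\Xi=\prod_iz(p_i),\qquad\psi=\sum_i\arg z(p_i).$$
Then $J=\frac12+\alpha\operatorname{Im}\Xi$ and $\Xi=|\Xi|e^{\mathrm i\psi}$. The identity $|z(p)|^2=1-2p(1-p)(1-\cos\omega)$ gives $0\le1-|\Xi|^2\le\omega^2V$. Moreover,
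$$\delta_i=\alpha\operatorname{Im}\frac{\Xi\,(e^{\mathrm i\omega}-1)}{z(p_i)}=\lambda h\big(|\Xi|\cos\psi+O(\omega)\big).$$
Therefore $\cos^2\psi\le2\delta_i^2/(\lambda h)^2+C\omega^2(1+V)$. Multiplying by $h^2w_i^2$ and summing yields
$$h^2W\cos^2\psi\le\lambda^{-2}\|\nabla J\|^2+Ch^2W(\omega+\omega^2V).$$

*Motion of the phase.* We have $\frac{d}{dp}\arg z(p)=\sin\omega/|z(p)|^2=\omega+O(\omega^3)$. Thus $\psi=\omega P+O(\omega^3n)$, and $g(x)=\arg z(p(x))$ satisfies $|g'|+|g''|\le C\omega w$. Consequently,
$$\Delta\psi=hR_t\sum_ig'(x_i)(A_i-p_i)+O\Big(\omega h^2\sum_iw_i(A_i-p_i)^2\Big).$$
Conditional independence of the actions and $W\le V$ give
$$|\mathbb E_t\Delta\psi|\le C\omega h^2W,\qquad\mathbb E_t(\Delta\psi)^2\le C\omega^2h^2W(1+h^2V).$$

Let $\Phi(\psi)=\psi/2+\sin(2\psi)/4$, so that $\Phi'=\cos^2$ and $|\Phi''|\le1$. Since $h^2\le\omega$, the preceding bounds imply
$$|\mathbb E_t\Delta\Phi(\psi)|\le C\omega\big[\lambda^{-2}\|\nabla J\|^2+h^2W(\omega+\omega^2V)\big].$$
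Sum over $t\le\tau$, use $\Phi(\psi)=\omega P/2+O(1+\omega^3n)$, and divide by $\omega$. $\square$

### A.3 Proof of Theorem 2(a)

The upper bound follows from Theorem 1, the inequality $\eta\le1/(\eta T)$, and $\|\nabla J\|\le1$.

For the lower bound, first take $R_t=A_{1,t}$ and zero preferences. During the first $\lceil1/\eta\rceil$ rounds, $|x_1|\le2$, so $\|\nabla J\|^2\ge c$. Hence, for every $\eta\le1$, this instance has
$$\mathcal E_T\ge c\min\{1,1/(\eta T)\}.\tag{6}$$

Let $n=\min\{N,\lfloor\eta^{-2}\rfloor\}$. It remains to prove $\mathcal E^\star\ge c\eta^2n$. By (6), we may assume $\eta^3nT>C_0$ for an absolute constant $C_0$ chosen last. As $\eta^2T\le1$, this implies $n>C_0$ and $h\le2/\sqrt n$.

Use (3) with $x_{i,1}=1$ and
$$\tau=\min\{T,\lfloor c_1/h^2\rfloor\},\qquad\omega=c_2/\sqrt n,\qquad\alpha=\lambda h/\omega .$$
The small constants $c_1$, $c_2$, and $\lambda\le c_2/8$ are chosen in this order. For large $C_0$, the hypotheses of Lemma 2 hold, $\alpha\le1/4$, and $\tau\ge c_1T/8$.

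The one-step moments give $\mathbb E|x_{i,t}-1|\le c_1+\sqrt{c_1}$ for $t\le\tau$. The function $\phi=-wp''=w^2(2p-1)$ is Lipschitz and satisfies $\phi(1)>0$. By (5),
$$-\mathbb E\Delta p_i\ge h^2\big[\phi(1)/8-C(\sqrt{c_1}+\lambda+h)\big]\ge h^2\phi(1)/16 .$$
Thus $P_1-\mathbb EP_{\tau+1}\ge nh^2\tau\,\phi(1)/16$.

On the other hand,
$$\mathcal R_\tau\le\sqrt n/c_2+c_2^2+nh^2\tau(\omega+c_2^2),\qquad nh^2\tau\ge\tfrac12c_1n\eta^2T\ge\tfrac12c_1C_0\sqrt n .$$
For small $c_2$ and large $C_0$, the error term in Lemma 2 is at most half the displacement. That lemma then gives $T\mathcal E_T\ge c\,n\eta^2T$. $\square$

### A.4 Proof of Theorem 2(b)

The term $c/(\eta T)$ follows from (6), which also covers bounded $T$. Let $T$ be large and $\ell=\log T$.

Part (a) at horizon $\lfloor\eta^{-2}\rfloor$ gives $T\mathcal E^\star\ge c\min\{N,\eta^{-2}\}$. We may therefore assume $\eta^2\min\{N,T\}\ge\ell^{20}$.

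Multiply the rewards in (3) by $\rho=\ell^{-6}/2$. The trajectory is then that of the Bernoulli instance with $h=\eta\ell^{-6}$, and squared gradients are multiplied by $\rho^2$. We analyze this Bernoulli instance with
$$\omega=h,\qquad\alpha=\lambda=\ell^{-2},\qquad n=\min\{N,\lfloor T/\ell^9\rfloor\},\qquad x_{i,1}=D:=\log(h^2T/\ell^2).$$
These choices give $e^D\ge\ell^6$, $D\le\ell$, and $nh\ge\ell^4$.

We will use the function $y(x)=2\cosh x+x^2+6$. Since $1/w=2+2\cosh x$,
$$wy''=1,\qquad w(y')^2\le2\cosh x+4|x|+2\le y .\tag{7}$$
Also, $y\ge1/w$, and $y$ and its first three derivatives are $O(1/w)$.

*Step 1: occupation bound.* Fix a smooth, compactly supported $\chi$ with $\chi(u)=u^2$ on $[-1,1]$, and let $g(x)=\ell^2\chi(x/\ell)$.

For $|x_i|\le\ell$, equation (5) gives $\mathbb E_t\Delta g(x_i)\ge h^2w_i/5$. Otherwise, $w_i\le1/T$ and $|\mathbb E_t\Delta g(x_i)|\le Ch^2/T$. Since $|g|\le C\ell^2$, summation gives
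$$\mathbb E_s\sum_{t=s}^Tw_{i,t}\le C\ell^2/h^2\qquad(s\le T).\tag{8}$$

*Step 2: displacement.* Fix a player, and let $\zeta$ be the first time that $x_t\notin(-D,D+1)$. Equations (5) and (7) give $\mathbb E_t\Delta y(x)\ge h^2/10$. Up to time $\zeta$, we have $y(x_t)\le Ce^D$. Optional stopping yields
$$\Pr(\zeta>T)\le Ce^D/(h^2T)=C/\ell^2 .$$

By (5) and $\lambda=\ell^{-2}$, the process $e^{-x_t/\ell}$ is a submartingale. Hence
$$e^{-D/\ell}\le e^{-(D+1)/\ell}+C\Pr(x_{\zeta\wedge T}<D+1).$$
These two bounds imply $\Pr(x_{\zeta\wedge T}\le-D)\ge c/\ell$.

Finally, $we^{-x}=(1-p)^2$, so (5) gives $\mathbb E_t\Delta e^{-x}\le Ch^2(1-p)$. Stopping at $\zeta\wedge T$,
$$ce^D/\ell\le e^{-D}+Ch^2\sum_{t=1}^T\mathbb E(1-p_t).$$
Thus some $\tau<T$ satisfies $\mathbb E(1-p_{\tau+1})\ge c/\ell^3$. Initially $1-p\le\ell^{-6}$, and the first $n$ players are exchangeable. Therefore
$$P_1-\mathbb EP_{\tau+1}\ge cn/\ell^3.\tag{9}$$

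*Step 3: two given players are rarely undecided together.* For $i\ne j$, put $Y=y(x_i)+y(x_j)$ and $\kappa=1-1/\ell$. Every partial derivative of $Y^{-\kappa}$ of order at most three that involves $x_i$ is $O(w_i^{-1}Y^{-\kappa-1})$, and likewise for $x_j$. These bounds change by only a constant factor within one step.

Expand to second order using the moments in A.2. Each cubic remainder term contains a repeated index, so the remainder has expectation $O(h^3Y^{-\kappa-1})$. By (7),
$$\mathbb E_t\Delta Y^{-\kappa}\le h^2Y^{-\kappa-1}\Big[\frac{J\kappa}2\big(-2+(\kappa+1)\big)+C(\lambda+h)\Big]\le0 .$$

Let $M_t=\max_{s\le t}1/Y_s\le1$ and $M_0=0$. The maximal inequality for nonnegative supermartingales gives $\Pr(M_T\ge u)\le e^{-\kappa D}u^{-\kappa}$. Integrating over $u\in(0,1]$ gives $\mathbb EM_T\le C\ell e^{-D}$.

Since $w_iw_j\le C/Y$, equation (8) implies
$$\mathbb E\sum_{t=1}^Tw_{i,t}^2w_{j,t}\le C\,\mathbb E\sum_{s=1}^T(M_s-M_{s-1})\sum_{t=s}^Tw_{i,t}\le\frac{C\ell^3e^{-D}}{h^2}.\tag{10}$$

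*Step 4: conclusion.* By (8), (10), and $h^2e^{-D}=\ell^2/T$,
$$\mathcal R_\tau\le\frac1h+Cnh\ell^2+\frac{Cn^2\ell^5}T\le\frac{Cn}{\ell^4}.$$
Lemma 2 and (9) now show that the cumulative expected squared gradient is at least $c\lambda^2n/\ell^3$. Restoring the factor $\rho^2$ gives
$$T\mathcal E^\star\ge cn/\ell^{19}\ge c\min\{N,T\}/\ell^{28}.\qquad\square$$

### A.5 Proof of Lemma 3

Write $\mathbb E$ for $\mathbb E_{\mathbf b}$. The players are independent under this law, and the law of each policy is invariant under permutations of its arms.

Fix a player with $K$ arms, preferences $H$, and policy $\pi$ at time $t$. We first prove that every deterministic Hilbert-valued $f$ satisfies
$$\mathbb E\|\mathcal U_\theta f\|_\pi^{2m}\le\frac1K\sum_y|f(y)|^{2m}.\tag{11}$$

*Step 1: a weighted sub-Gaussian bound.* Each $H(y)$ is a martingale started at zero with increments bounded by $\eta$. By the Azuma–Hoeffding inequality, it is sub-Gaussian with parameter $\sigma$.

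Since $\sum_yH(y)=0$, we have $K^2\pi(y)\pi(z)\le e^{H(y)+H(z)}$. This variable therefore has second moment at most $C$. Jensen's inequality bounds its mean from below:
$$\mathbb E[K^2\pi(y)\pi(z)]\ge\exp\Big(-2\log\mathbb E\frac1K\sum_xe^{H(x)}\Big)\ge e^{-1}.$$

Fix $y\ne z$, and let $\widetilde{\mathbb E}$ be expectation under the probability law reweighted by $\pi(y)\pi(z)$. For $X=H(y)-H(z)$, the Cauchy–Schwarz inequality gives $\widetilde{\mathbb E}X^{2j}\le(C\sigma^2j)^j$ for $j\ge1$. Using $(2j)!\ge j^jj!$, we obtain
$$\widetilde{\mathbb E}\cosh(sX)\le e^{C\sigma^2s^2}\qquad(s\in\mathbb R).\tag{12}$$

*Step 2: the centered part.* Write $\mathcal U_\theta f=\frac12(\mu+2\mathsf n)+\frac12(\mu+2\mathsf d)$. By convexity, it suffices to prove (11) for each expression in parentheses.

For small $|\theta|$, Lemma 1 gives
$$\|\mu+2\mathsf n\|_\pi^2\le|\mu|^2+\nu^2=\|f\|_\pi^2 .$$
Jensen's inequality and $\mathbb E\pi(y)=1/K$ settle this part.

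*Step 3: the bias.* For a pair $(y,z)$, set
$$u=\frac{f(y)+f(z)}2,\qquad v=\frac{f(y)-f(z)}2,\qquad\xi=2\big(\bar k_\theta(y)-\bar k_\theta(z)\big),\qquad G=|u|^2+|v|^2 .$$
Only $\xi$ is random. We have $\mu+2\mathsf d=\sum_{y,z}\pi(y)\pi(z)(u+\xi v)$, so
$$|\mu+2\mathsf d|^{2m}\le\sum_{y,z}\pi(y)\pi(z)|u+\xi v|^{2m}.$$

Lemma 1 gives $|\xi|\le\min\{1/2,\,C|\theta|^2|X|\}$. Swapping arms $y$ and $z$ preserves the weight $\pi(y)\pi(z)$ and reverses the sign of $\xi$. Thus $\xi$ is symmetric under $\widetilde{\mathbb E}$. Also,
$$|u+\xi v|^2\le G-\tfrac34|v|^2+2\operatorname{Re}\langle u,\xi v\rangle .$$
If $v\ne0$, the inequality $1+s\le e^s$, symmetry, and (12) give
$$\widetilde{\mathbb E}|u+\xi v|^{2m}\le G^m\exp\Big[\Big(-\frac34m+Cm^2\sigma^2|\theta|^4\Big)\frac{|v|^2}G\Big]\le G^m .$$
If $v=0$, the bound by $G^m$ is immediate. Finally, $G^m\le\frac12(|f(y)|^{2m}+|f(z)|^{2m})$. Summing with weights $\mathbb E[\pi(y)\pi(z)]$ proves (11).

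*Step 4: tensorization.* Let $y_1,\dots,y_N$ be independent uniform arms, independent of the policies. Define
$$\Lambda_j=\mathbb E\big\|(\mathcal U_{1,\theta}\cdots\mathcal U_{j,\theta}\,r)(\,\cdot\,,y_{j+1},\dots,y_N)\big\|^{2m}_{\pi_1\otimes\cdots\otimes\pi_j}.$$
Condition on $\pi_1,\dots,\pi_{j-1}$ and $y_{j+1},\dots,y_N$. Apply (11) to player $j$, with values in the Hilbert space $L^2(\pi_1\otimes\cdots\otimes\pi_{j-1})$. This gives $\Lambda_j\le\Lambda_{j-1}$. Hence $\Lambda_N\le\Lambda_0\le1$. $\square$

### A.6 Proof of Theorem 3

*Finitely many reward values.* For every nonnegative function $\Psi$,
$$\mathbb E\Psi(\mathbf H_t)=\sum_{\mathbf b}\mathbb E_{\mathbf b}\Big[\Psi(\mathbf H_t)\prod_{s<t}\Pr(R_s=b_s\mid\mathbf a_s)\Big]\le q^T\max_{\mathbf b}\mathbb E_{\mathbf b}\Psi(\mathbf H_t).$$
Take $m=\lceil T\log q\rceil$ and $\theta_0^{-2}=C(1+\eta T\sqrt{\log q})$. Lemma 3 gives
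$$\mathbb E\|F_\theta\|_{\pi_{\mathbf H_t}}\le q^{T/(2m)}\le2\qquad\text{for }|\theta|\le\theta_0 .$$
By Cauchy's formula, $\mathbb E\|f_j\|_{\pi_{\mathbf H_t}}\le2\theta_0^{-j}$.

If $\eta\le\theta_0/2$, expansion (4) gives $\mathbb E\Delta J\ge\eta\,\mathbb E\|\nabla J\|^2-4\eta^2\theta_0^{-2}$. Summing over $t$ yields
$$\mathcal E_T\le\frac1{\eta T}+4\eta\theta_0^{-2}.$$
If $\eta>\theta_0/2$, the right side exceeds one, so the inequality still holds. The stated bound follows because $\eta\le1/(\eta T)$.

*Arbitrary rewards.* Round every reward down to a multiple of $\iota=1/(NT^3)$. The resulting instance has at most $(3NT)^3$ reward values. By (1), its objective satisfies $\|\nabla\widetilde J-\nabla J\|\le\iota$.

Couple the actions in the two runs maximally. While they agree, give the second run the rounded reward of the first. For $0\le\theta\le1$, the map $H_i\mapsto H_i-\theta\pi_i$ has Jacobian $I-\theta\Sigma_i$ and is nonexpansive. Until the first disagreement, therefore, $\|H_i-\widetilde H_i\|\le2T\iota$ for every player.

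Softmax is Lipschitz into total variation with an absolute constant. A disagreement by time $T$ thus has probability at most $CNT^2\iota=C/T$. Since $\|\nabla J\|\le1$ and $\|\nabla^2J\|\le1$, the two values of $\mathcal E_T$ differ by at most $C/T$. This error is absorbed by $C/(\eta T)$.

Finally, the choice $\eta=T^{-2/3}(\log q)^{-1/6}$ gives the tuned rate. $\square$
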